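# L-Katyusha with Arbitrary Sampling and Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Qu and Richtárik showed that L-Katyusha with arbitrary sampling solves a strongly convex finite-sum problem in $O\big((1/p+\sqrt{L_f/\mu}+\sqrt{\mathcal L_2/(\mu p)})\log\frac1\epsilon\big)$ iterations. We show that low-dimensional parts of the problem can be *deflated*, that is, removed from $L_f$ and $\mathcal L_2$, at an *additive* price in oracle queries. Up to logarithms, removing any $k$-dimensional subspace costs $k$ passes, and for convex components the subspace need not be known. If the component Hessians are dominated by an unknown matrix $M$, this gives $\tilde O(n+n^{2/3}(\operatorname{tr}M/\mu)^{1/3})$ queries. Similarly, removing a set of convex components costs the sum of their ranks $r_i$. This gives $\tilde O(\sum_i\min\{r_i,1+\sqrt{L_i/(n\mu)}\})$ queries, which we prove optimal up to logarithms for every profile of ranks and smoothness constants.

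## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}P(x):=f(x)+\psi(x),\qquad f=\frac1n\sum_{i=1}^nf_i .\tag{1}$$

The $f_i$ are smooth, $f$ is convex, $\psi$ is a known proper closed convex function, and $x^*$ is a minimizer with value $P^*$. Outside Section 4, $P$ is $\mu$-strongly convex.

**Variance reduction.** Let each $f_i$ be convex and $L_i$-smooth, with mean constant $\bar L$. Katyusha [1] uses $\tilde O(n+\sqrt{n\bar L/\mu})$ component gradients. This is optimal for equal constants in high dimension [2]. Jin, Sidford and Tian [3] improved it to $\tilde O(n+\sum_i\sqrt{L_i/(n\mu)})$.

**Arbitrary sampling.** The loopless variant L-Katyusha [4] refreshes its reference point with probability $p$. Qian, Qu and Richtárik [5] analyzed it for any sampling, through the smoothness constant $L_f$ of $f$ and an expected smoothness constant $\mathcal L_2$. Their Theorem 3.2 gives the iteration complexity

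$$O\left(\left(\frac1p+\sqrt{\frac{L_f}\mu}+\sqrt{\frac{\mathcal L_2}{\mu p}}\right)\log\frac1\epsilon\right).\tag{2}$$

One direction of large curvature makes all these bounds large.

**Low-dimensional structure.** For quadratics, conjugate gradients removes $k$ large eigenvalues in $k$ extra steps [6], and there are stochastic analogues [7, 8]. Liu et al. [9] go beyond quadratics using further structure, such as Lipschitz Hessians or explicitly known losses. For general convex components, Gladin, Alkousa and Gasnikov [10] nest variance reduction inside a cutting-plane method, which *multiplies* the complexity by $k$. If each $f_i$ depends on $r_i$ known coordinates, Dong et al. [11] need $\tilde O(\sum_ir_i)$ queries, without using smoothness.

## 2 Contributions

### 2.1 Sampling

As in [5], let $S$ be a random subset or multiset of $[n]$, with weights $\theta_S^i$ for which

$$\delta_S(x,y):=\frac1n\sum_{i\in S}\theta_S^i\big(\nabla f_i(x)-\nabla f_i(y)\big)$$

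has mean $\nabla f(x)-\nabla f(y)$. Write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Definition 2.1 (Deflated constants).** Let $U$ be a subspace and let $\Pi$ be the orthogonal projector onto $U^\perp$. The constants $L_f(U)$ and $\mathcal L_2(U)$ satisfy, for all $x,y\in\mathbb R^d$ and $v\in U^\perp$,

$$D_f(x+v,x)\le\tfrac12L_f(U)\|v\|^2,\qquad \mathbb E\|\Pi(\delta_S(x,y)-\mathbb E\delta_S(x,y))\|^2\le2\mathcal L_2(U)D_f(x,y).$$

We define $L_i(U)$ for $f_i$ as $L_f(U)$ is defined for $f$, and let $\bar L(U)$ be the mean of the $L_i(U)$.

The choice $U=\{0\}$ gives the constants of [5]. Those remain valid for every $U$, so Definition 2.1 adds no assumption.

A *query* returns $f_i(x)$ and $\nabla f_i(x)$. A method has *cost* $K$ at probability $p$ if it uses, in expectation, at most $K$ minibatches and $pK$ full passes. Thus (2) is the cost of L-Katyusha.

We are given $x^0\in\operatorname{dom}\psi$, a bound $\Delta_0\ge P(x^0)-P^*$, and a bound $\Lambda\ge\mu$ on all undeflated constants that occur. Put $\kappa=\Lambda/\mu$. An *$\epsilon$-solution* satisfies $P(x)-P^*\le\epsilon\Delta_0$. The symbol $\tilde O$ hides polylogarithmic factors in $n$, $d$, $\kappa$, $1/p$ and $1/\epsilon$.

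### 2.2 Complexity rates and sparsity

The table omits logarithms, and $k=\dim U$. The first row gives costs. The other rows count queries for convex $f_i$.

| Setting | Best earlier bound known to us | This paper |
|---|---|---|
| Arbitrary sampling | $\frac1p+\sqrt{\frac{L_f}\mu}+\sqrt{\frac{\mathcal L_2}{\mu p}}$ [5] | $\frac{k+1}p+\sqrt{\frac{L_f(U)}\mu}+\sqrt{\frac{\mathcal L_2(U)}{\mu p}}$ |
| Importance sampling | $(k+1)\big(n+\sqrt{n\bar L(U)/\mu}\big)$ [10] | $(k+1)n+\sqrt{n\bar L(U)/\mu}$ |
| $\nabla^2f_i\preceq M$, $M$ unknown | $n+\sqrt{n\operatorname{tr}M/\mu}$ [1] | $n+n^{2/3}(\operatorname{tr}M/\mu)^{1/3}$ |
| Ranks $r_i$ | $\min\big\{\sum_ir_i,\ n+\sum_i\sqrt{\frac{L_i}{n\mu}}\big\}$ [11, 3] | $\sum_i\min\big\{r_i,\ 1+\sqrt{\frac{L_i}{n\mu}}\big\}$, tight |

**Scope.** These are bounds on queries. Unlike L-Katyusha, our methods use function values, and they compute exact centroids and minimizers of known functions. We make no claim about running time.

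**Techniques.** Algorithm 1 combines accelerated level methods [12] with the center-of-gravity method. Other hybrids of this kind appear in [13], and margin bounds for centroid cuts appear in [14]. The inner proximal problems follow Catalyst [15], with the error criterion of [16].

Algorithm 2 is proximal MISO [17, 15] with a metric that grows when a smoothness test fails. Such tests are used for matrix games in [18].

Algorithm 3 takes gradient extrapolation from [19], negative momentum from [1], and the idea of refining inner and outer models from [11].

## 3 Strongly Convex Case

### 3.1 Deflating a subspace

Let $B\succ0$ and $\|v\|_B^2=v^\top Bv$. A pair $(y',g)$ is *admissible at $x$* if

$$g\in\partial P(y'),\qquad\langle g,x-y'\rangle\ge\tfrac12\|g\|_{B^{-1}}^2.\tag{3}$$

Lemma A.3 builds such a pair from a good approximation of

$$\hat x=\arg\min_v\ P(v)+\tfrac12\|v-x\|_B^2.\tag{4}$$

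**Algorithm 1 (Halving the gap).**
*Input:* $y^0$, a bound $\Delta\ge P(y^0)-P^*$, $\lambda\ge\mu$ and $B\succeq\lambda I$.
*Initialize:* $\theta=\sqrt{\mu/\lambda}$, $\sigma^2=\theta\Delta/(8\mu)$, $y=y^0$ and $K=\mathbb R^d$.

1. Let $z$ be the mean of $N(y^0,\sigma^2I)$ conditioned on $K$. Set $x=(1-\theta)y+\theta z$.
2. Find a pair $(y',g)$ that is admissible at $x$. This step may first increase $B$ in the semidefinite order.
3. If $P(y')\le P(y)-\theta\Delta/4$, set $y\leftarrow y'$. Otherwise set $K\leftarrow K\cap\{v:\langle g,v-z\rangle\le0\}$.
4. If the number of completed iterations exceeds $22/\theta+2\log\det(B/\lambda)$, return $y$. Otherwise go to step 1.

**Theorem 3.1.** *Fix any sampling, any $p\in(0,1]$ and any subspace $U$ of dimension $k$. Take $\lambda=(k+1)^2\mu$ and $B=\lambda I+\Lambda(I-\Pi)$, and solve (4) by L-Katyusha. Then $\lceil\log_2(1/\epsilon)\rceil$ runs of Algorithm 1 return an $\epsilon$-solution at cost*

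$$\tilde O\left(\frac{k+1}p+\sqrt{\frac{L_f(U)}\mu}+\sqrt{\frac{\mathcal L_2(U)}{\mu p}}\right).$$

**Remark 1.** As in [5], the $f_i$ need not be convex. For $k=0$ the bound is (2) up to logarithms. The price of deflation is additive because a rejected step leaves $y$ unchanged, so the accelerated progress survives every cut.

### 3.2 Deflating an unknown subspace

Let each $f_i$ be convex and put $h_i=f_i/n$. Fix probabilities $q_i\ge1/(2n)$, and define

$$\alpha_i=\frac1{2nq_i},\qquad \bar L_q(U)=\max_i\frac{L_i(U)}{nq_i}.$$

**Algorithm 2 (Step 2 with a learned metric).**

1. For each $i$, let $l_i$ be the tangent of $h_i$ at $x$. Throughout, $\tilde x$ is the minimizer of $\sum_il_i+\psi+\frac12\|\cdot-x\|_B^2$.
2. Repeat $\lceil4n\log(200\kappa^5)\rceil$ times. Draw $i\sim q$, and set $\Gamma_i=h_i(\tilde x)-l_i(\tilde x)$ and $v_i=\nabla h_i(\tilde x)-\nabla l_i$.
   - If $\alpha_i\|v_i\|_{B^{-1}}^2\le\Gamma_i$, replace $l_i$ by $(1-\alpha_i)l_i+\alpha_il$, where $l$ is the tangent of $h_i$ at $\tilde x$.
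   - Otherwise set $B\leftarrow B+\alpha_iv_iv_i^\top/\Gamma_i$ and go to step 1.
3. Build a pair from $\tilde x$ as in Lemma A.3. Return it if (3) holds, and otherwise go to step 1.

For each halving of the gap, run copies of Algorithm 1 with $\lambda=4^j\mu$ for $0\le j\le\lceil\log_4(8\kappa)\rceil$. Each starts from $B=\lambda I$ and uses Algorithm 2. Interleave their queries and keep the first output.

**Theorem 3.2.** *This method is given no subspace and no deflated constant. It returns an $\epsilon$-solution, and its expected number of queries is*

$$\tilde O\left(\min_U\left\{n(1+\dim U)+\sqrt{n\bar L_q(U)/\mu}\right\}\right).$$

### 3.3 Deflating components

Partition $[n]$ into blocks $b$ such that each $F_b=\frac1n\sum_{i\in b}f_i$ is convex. Each block has one of two types.

- A *sampled* block has its own sampling $S_b$ and probability $p_b$. Let $L_b$ and $\mathcal L_b$ be the undeflated constants of $F_b$.
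- A *low-rank* block depends only on the projection of $x$ onto a known subspace of dimension $r_b\ge1$.

Let $\mathcal I$ be the set of low-rank blocks, and let $r=\sum_{b\in\mathcal I}r_b$.

**Theorem 3.3.** *An $\epsilon$-solution can be found with probability at least $1-\epsilon$ so that the low-rank blocks are evaluated $\tilde O(r)$ times in total, in expectation, and each sampled block has cost*

$$\tilde O\left(\frac1{p_b}+\sqrt{\frac{L_b}\mu}+\sqrt{\frac{\mathcal L_b}{\mu p_b}}\right),$$

*where a full pass means a pass over that block. If $\psi$ is $\mu$-strongly convex, the hidden factor is $O(\log(2(r+1)\kappa/\epsilon))$.*

Each sampled block thus pays what (2) would charge for it alone. Up to logarithms, one sampled block gives (2), sampled singletons give the bound of [3], and low-rank singletons give the bound of [11].

We describe the method when $\psi$ is $\mu$-strongly convex and $\|x^0-x^*\|\le R$. Shift and rescale so that $x^0=0$ and $R=\Lambda=1$. Move the tangent of each block at $0$ into $\psi$, and restrict $\psi$ to the unit ball.

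For $b\in\mathcal I$ write $F_b(x)=\varphi_b(u_b(x))$, where $u_b(x)\in\mathbb R^{r_b}$ gives orthonormal coordinates of the projection. We keep two convex bodies in $\mathbb R^{r_b+1}$. The body $K_b$ consists of pairs $(u,\rho)$. The body $K_b'$ consists of pairs $(s,c)$, read as affine functions $l(u)=\langle s,u\rangle+c$. Both start as the centered ball of radius 4, and $\pi_b$ is the uniform probability measure on that ball.

For a small $h>0$, put $A_t=(1+h)^t$ and $a_t=hA_t$. Define

$$\mathcal B_b(\xi)=\sup_\vartheta\Big\{\langle\vartheta,\xi\rangle-\log\int_{K_b}e^{\langle\vartheta,\zeta\rangle}d\pi_b(\zeta)\Big\},$$

$$\Phi_t(x,\rho)=A_t\Big(\psi(x)+\sum_{b\in\mathcal I}\rho_b\Big)+\sum_{j<t}a_j\langle g^j,x\rangle+\sum_{b\in\mathcal I}\mathcal B_b(u_b(x),\rho_b),$$

$$Z_{b,t}=\log\int_{K_b'}\exp\Big(\sum_{j<t}a_j\,l(u_b(z^j))\Big)d\pi_b(l).$$

Let $\bar l_b$ be the mean of the probability measure obtained by normalizing the last integral. For a sampled block, set

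$$\theta_b=\tfrac14\min\big\{p_b,\ \sqrt{\mu/L_b},\ \sqrt{\mu p_b/\mathcal L_b}\big\},\qquad q_b=2h/\theta_b.$$

**Algorithm 3 (Blockwise L-Katyusha with cuts).**
*Initialize:* $y_b=w_b=g_b=0$ for all sampled blocks. For $t=0,\dots,T-1$:

1. Let $(z,\rho)$ minimize $\Phi_t$. If $\bar l_b(u_b(z))\le\rho_b$ for all $b\in\mathcal I$, set $z^t=z$ and go to step 2. Otherwise evaluate a violating block $b$ at $u=u_b(z)$, make one cut, and repeat step 1:
   - If $\varphi_b(u)>\rho_b$, intersect $K_b$ with the epigraph of the tangent of $\varphi_b$ at $u$.
   - Otherwise intersect $K_b'$ with $\{l:l(u)\le\varphi_b(u)\}$.
2. Set $g^t=\sum_{b\notin\mathcal I}g_b$. Choose at most one sampled block, taking $b$ with probability $q_b$. For that block compute
$$y_b^+=\theta_bz^t+\tfrac{p_b}2w_b+\big(1-\theta_b-\tfrac{p_b}2\big)y_b,\qquad g_b^+=\nabla F_b(w_b)+\delta_{S_b}(y_b^+,w_b).$$
   Add $(g_b^+-g_b)/q_b$ to $g^t$. With probability $p_b$ set $w_b\leftarrow y_b$. Then set $(y_b,g_b)\leftarrow(y_b^+,g_b^+)$.

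Return the $x$-part $z^T$ of the minimizer of $\Phi_T$.

## 4 Non-Strongly Convex Case

**Corollary 1.** *Let $P$ be convex, $\|x^0-x^*\|\le R$ and $\varepsilon\le\Lambda R^2$. Theorems 3.1–3.3 find $x$ with $P(x)-P^*\le\varepsilon$, with $\mu$ replaced by $\varepsilon/R^2$ in their bounds.*

*Proof.* Add $\frac\varepsilon{2R^2}\|x-x^0\|^2$ to $\psi$. This raises the minimum by at most $\varepsilon/2$ and keeps the minimizer within $R$ of $x^0$. One proximal gradient step gives a gap of at most $\Lambda R^2/2$. Reduce this gap to $\varepsilon/2$. ∎

## 5 Estimation of Deflated Smoothness Parameters

In this section each $f_i$ is convex.

**Importance sampling.** Draw $\tau$ indices with replacement, with probabilities $\tilde p_i\propto L_i(U)$. By Lemma A.1, the variance in Definition 2.1 is at most

$$\frac1\tau\sum_i\frac{2L_i(U)D_{f_i}(x,y)}{n^2\tilde p_i}=\frac{2\bar L(U)}\tau D_f(x,y).$$

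Hence we may take $\mathcal L_2(U)=\bar L(U)/\tau$. With $p=\tau/n$, Theorem 3.1 gives cost

$$\tilde O\left(\frac{(k+1)n}\tau+\sqrt{\frac{L_f(U)}\mu}+\frac1\tau\sqrt{\frac{n\bar L(U)}\mu}\right).$$

The linear speedup in $\tau$ found in [5] therefore survives deflation.

**Spectral decay.** Suppose $D_{f_i}(x,y)\le\frac12\|x-y\|_M^2$ for all $i$, where $M$ is unknown and has eigenvalues $\beta_1\ge\beta_2\ge\cdots$. The top $k$ eigenvectors span a subspace with $L_i(U)\le\beta_{k+1}\le\operatorname{tr}M/(k+1)$. Theorem 3.2 with uniform $q$ gives

$$\tilde O\Big(\min_k\big\{n(k+1)+\sqrt{n\beta_{k+1}/\mu}\big\}\Big)\le\tilde O\big(n+n^{2/3}(\operatorname{tr}M/\mu)^{1/3}\big).\tag{5}$$

For $n=1$, this extends the deflation bound of conjugate gradients to general convex functions.

**Sparsity.** Say that $f_i$ has *rank* $r_i\ge1$ if it depends only on a known subspace of that dimension. This covers components with $r_i$ active coordinates. It also covers the model $f_i(x)=\phi_i(\mathbf A_i^\top x)$ of [5], with $r_i=\operatorname{rank}\mathbf A_i$.

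Apply Theorem 3.3 to singletons and give each the cheaper type. A sampled singleton has $p_b=1$, $L_b=L_i/n$ and no variance. The expected number of queries is

$$\tilde O\Big(\sum_{i=1}^n\min\big\{r_i,\ 1+\sqrt{L_i/(n\mu)}\big\}\Big).\tag{6}$$

For example, take $r_i=n$ and $L_i=n\mu(n/i)^4$. Up to logarithms, [5] gives $n^{5/2}$, both [3] and [11] give $n^2$, and (6) gives $n^{3/2}$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds for all $\mu$, $(r_i)$ and $(L_i)$, with $d\ge\sum_ir_i$ and $\epsilon\le(2n\kappa)^{-C}$. If a randomized method finds an $\epsilon$-solution with probability at least $1-c$ on every problem with these parameters, then on some such problem its expected number of queries is at least*

$$c\sum_i\min\{r_i,\ 1+\sqrt{L_i/(n\mu)}\}.$$

For $n=1$, the first bound in (5) is also optimal up to logarithms, for every spectrum. To see this, apply Theorem 5.1 on the top $N$ eigenvectors, where $N$ is the largest index with $\beta_N\ge\mu N^2$. For large $n$ we do not claim that the term $nk$ is optimal.

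# Appendix

We use two classical inequalities.

- **Grünbaum** [20, Lemma 5.12]. Under a log-concave density, a half-space whose interior misses the mean has probability at most $1-1/e$.
- **Šidák** [21]. Jointly Gaussian centered variables satisfy $\mathbb P(|X_j|\le c_j\ \forall j)\ge\prod_j\mathbb P(|X_j|\le c_j)$.

## A Deflating a Subspace: Proof of Theorem 3.1

### A.1 Lemmas

**Lemma A.1.** *Let $\chi\ge0$ be differentiable, with $D_\chi(x+v,x)\le\frac L2\|v\|^2$ for all $x$ and all $v\in U^\perp$. Then $\|\Pi\nabla\chi(x)\|^2\le2L\chi(x)$. In particular,*

$$\|\Pi(\nabla f(x)-\nabla f(y))\|^2\le2L_f(U)D_f(x,y),$$

*and the same holds for a convex $f_i$ with $L_i(U)$.*

*Proof.* Minimize the upper bound on $\chi(x+v)\ge0$ over $v\in U^\perp$. Then take $\chi=D_f(\cdot,y)$. ∎

**Lemma A.2.** *Whenever Algorithm 1 stops, its output satisfies $P(y)-P^*\le\Delta/2$.*

*Proof.* Suppose not. Since $P(y)$ never increases, $\delta:=P(y)-P^*>\Delta/2$ throughout. Hence at most $2/\theta$ steps are accepted.

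*Each cut has a margin.* Put $\delta'=P(y')-P^*$. Apply the subgradient inequality at $y$ and at $x^*$, and use $(1-\theta)y+\theta x^*=x-\theta(z-x^*)$. By (3),

$$(1-\theta)\delta\ge\delta'+\tfrac12\|g\|_{B^{-1}}^2-\theta\langle g,z-x^*\rangle .$$

In a rejected step $\delta'>\delta-\theta\Delta/4$, so

$$\theta\langle g,z-x^*\rangle>\frac{\theta\Delta}4+\frac12\|g\|_{B^{-1}}^2\ge\theta\gamma\|g\|_{B^{-1}},\qquad\gamma:=\sqrt{\frac\Delta{2\theta}}.$$

In particular $g\ne0$. Since $B$ only increases, the inequality also holds with the final matrix, which we now call $B$.

Let $g_1,\dots,g_m$ be the rejected subgradients. The final $K$ contains $x^*+\mathcal C$, where

$$\mathcal C=\{v:|\langle g_j,v\rangle|\le\gamma\|g_j\|_{B^{-1}}\text{ for all }j\}.$$

*There are few cuts.* Let $\nu=N(y^0,\sigma^2I)$ and $\nu_0=N(0,\sigma^2I)$. Grünbaum's inequality gives $\nu(K)\le(1-1/e)^m$.

The set $\mathcal C$ is symmetric, and $\|x^*-y^0\|^2\le2\Delta/\mu$. Averaging the density at $v$ and $-v$ gives

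$$\nu(x^*+\mathcal C)\ge e^{-\|x^*-y^0\|^2/(2\sigma^2)}\nu_0(\mathcal C)\ge e^{-8/\theta}\nu_0(\mathcal C).$$

Let $\nu_1=N(0,\sigma^2\lambda B^{-1})$. As $B\succeq\lambda I$, comparing densities gives $\nu_0\ge\det(B/\lambda)^{-1/2}\nu_1$.

Since $\sigma^2\lambda=\gamma^2/4$, each slab of $\mathcal C$ has a half-width of two standard deviations under $\nu_1$. Šidák's inequality gives $\nu_1(\mathcal C)\ge0.95^m$.

Combining these bounds and using $\log\frac{0.95}{1-1/e}>0.4$, we obtain

$$m\le20/\theta+\tfrac54\log\det(B/\lambda).$$

Together with the bound on accepted steps, this contradicts the stopping rule. ∎

Given $x$ and $B\succeq\mu I$, define

$$\mathcal P(\tilde x)=\arg\min_v\ \langle\nabla f(\tilde x),v\rangle+\tfrac\kappa2\|v-\tilde x\|_B^2+\psi(v)+\tfrac12\|v-x\|_B^2 .$$

This is a proximal gradient step for (4), since $f$ is $\kappa$-smooth in the $B$-norm. It is nonexpansive in that norm and fixes $\hat x$.

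**Lemma A.3.** *Put $y'=\mathcal P(\tilde x)$ and*

$$g=B(x-y')+\nabla f(y')-\nabla f(\tilde x)-\kappa B(y'-\tilde x).$$

*Then $g\in\partial P(y')$. If $\|\tilde x-\hat x\|_B\le\|x-\hat x\|_B/(5\kappa)$, the pair $(y',g)$ is admissible.*

*Proof.* The first claim is the optimality condition for $y'$. For the second,

$$\|g-B(x-y')\|_{B^{-1}}\le2\kappa\|y'-\tilde x\|_B\le4\kappa\|\tilde x-\hat x\|_B\le\tfrac45\|x-\hat x\|_B\le\|x-y'\|_B .$$

Squaring and expanding gives (3). ∎

### A.2 Proof of Theorem 3.1

Here $1/\theta=k+1$ and $\log\det(B/\lambda)\le k\log(1+\kappa)$. By Lemma A.2, $O((k+1)\log2\kappa)$ admissible pairs halve the gap bound.

We have $\|v\|_{B^{-1}}^2\le\|\Pi v\|^2/\lambda+\|v\|^2/\Lambda$. Change variables by $v\mapsto B^{1/2}v$. By Lemma A.1 and Definition 2.1, problem (4) then has a 1-strongly convex regularizer and constants

$$L'=1+L_f(U)/\lambda,\qquad\mathcal L'=1+\mathcal L_2(U)/\lambda .$$

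We use [5, Theorem 3.2], with the reference point refreshed to $y^k$ as in its proof. It states that

$$O\big((1/p+\sqrt{L'}+\sqrt{\mathcal L'/p})\log(1/\eta)\big)$$

iterations reduce the expected Lyapunov function by a factor $\eta$. That function is at least half the squared distance from the iterate $z^k$ to the solution. Its initial value is at most $\mathrm{poly}(\kappa/p)$ times the sum of the initial gap and the initial squared distance.

Start from $\mathcal P(x)$, where both quantities are at most $\kappa\|x-\hat x\|_B^2$, and take $\eta=1/\mathrm{poly}(\kappa/p)$. By Markov's inequality and Lemma A.3, we get an admissible pair with probability at least $1/2$. Since (3) can be checked, we repeat until it holds.

The remaining work in an attempt is $O(1)$ full passes. The total cost is therefore

$$\tilde O\left((k+1)\Big(\frac1p+\sqrt{\frac{L_f(U)}\lambda}+\sqrt{\frac{\mathcal L_2(U)}{\lambda p}}\Big)\right).$$

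Substituting $\lambda=(k+1)^2\mu$ finishes the proof. ∎

## B Unknown Subspace: Proof of Theorem 3.2

### B.1 Lemmas

**Lemma B.1.** *Let $k=\dim U$ and $\lambda\ge4\bar L_q(U)/n$. In one run of Algorithm 1, both the number $m$ of updates of $B$ and $\log\det(B/\lambda)$ are $O(k\log2\kappa)$.*

*Proof.* The function $h_i-l_i$ is nonnegative, with value $\Gamma_i$ and gradient $v_i$ at $\tilde x$. If $\Gamma_i=0$, then $v_i=0$ and no update occurs.

An update adds $ww^\top$, where $w=\sqrt{\alpha_i/\Gamma_i}\,v_i$. The failed test and Lemma A.1 give

$$\|w\|_{B^{-1}}^2>1,\qquad\|w\|^2\le2\Lambda,\qquad\|\Pi w\|^2\le\frac{2\alpha_iL_i(U)}n\le\frac\lambda4 .$$

By the first inequality, each update at least doubles $\det B$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Apply this to $U\oplus U^\perp$, and bound each block through its trace:

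$$2^m\le\det(B/\lambda)\le(1+2m\kappa/k)^k\,e^{m/4}.$$

The first factor is 1 when $k=0$. Both claims follow because $\log2>1/4$. ∎

Call one pass through Algorithm 2, up to a return or a restart, an *attempt*.

**Lemma B.2.** *With probability at least $1/2$, an attempt either updates $B$ or returns a pair.*

*Proof.* Let $V$ be the minimum of the model in step 1, and let $V^*\ge V$ be the minimum in (4). The model is 1-strongly convex in the $B$-norm, so

$$\tfrac12\|\tilde x-\hat x\|_B^2\le V^*-V\le\sum_i\Gamma_i .$$

For the same reason, a step that passes the test raises $V$ by at least

$$\alpha_i\Gamma_i-\tfrac12\alpha_i^2\|v_i\|_{B^{-1}}^2\ge\tfrac12\alpha_i\Gamma_i .$$

Let $X=V^*-V$ until $B$ is updated, and $X=0$ afterwards. Then $X$ never increases. Consider one step.

- If every index would pass the test, $X$ decreases in expectation by at least $\frac12\sum_iq_i\alpha_i\Gamma_i\ge X/(4n)$.
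- Otherwise $X$ becomes 0 with probability at least $1/(2n)$.

In both cases $\mathbb EX^+\le(1-\frac1{4n})X$.

Initially $\|\tilde x-\hat x\|_B\le\|\nabla f(x)-\nabla f(\hat x)\|_{B^{-1}}\le\kappa\|x-\hat x\|_B$. Hence the initial value satisfies $X\le D_f(\tilde x,x)\le2\kappa^3\|x-\hat x\|_B^2$.

After step 2, therefore, $\mathbb EX\le\|x-\hat x\|_B^2/(100\kappa^2)$. Markov's inequality and Lemma A.3 finish the proof. ∎

### B.2 Proof of Theorem 3.2

By Lemma A.2, the output of every copy is correct.

Fix $U$, and consider the smallest grid value $\lambda\ge4\bar L_q(U)/n$. It exists because we may take $L_i(U)\le\Lambda$, so that $\bar L_q(U)\le2\Lambda$. By the stopping rule and Lemma B.1, this copy makes

$$O\Big(1+k\log2\kappa+\sqrt{\bar L_q(U)/(n\mu)}\Big)$$

iterations and updates in total. By Lemma B.2, its expected number of attempts is at most twice that.

Each attempt uses $O(n\log2\kappa)$ queries. There are $O(\log2\kappa)$ copies and $\lceil\log_2(1/\epsilon)\rceil$ halvings. Since $U$ was arbitrary, the theorem follows. ∎

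## C Deflating Components: Proof of Theorem 3.3

We use the normalization of Section 3.3, so $\mu=1/\kappa$. Every block is 1-smooth, because $D_{F_b}\le D_f$. The points $x^*$, $z^t$, $y_b$ and $w_b$ lie in the unit ball.

Let $F$ be the sum of the sampled blocks and $G$ the sum of the low-rank blocks. Put $c_0=-\log(1-1/e)$.

### C.1 Lemmas

The function $\mathcal B_b$ is the entropic barrier of $K_b$, up to an additive constant. We use the following standard facts [22]. It is convex, finite exactly on the interior of $K_b$, and differentiable there. If $\vartheta=\nabla\mathcal B_b(\xi)$, then the density proportional to $e^{\langle\vartheta,\cdot\rangle}$ on $K_b$ has mean $\xi$.

**Lemma C.1.** *Let $\xi=(u,\rho)$ be interior to $K_b$, and let $\mathcal T$ be the tangent of $\mathcal B_b$ at $\xi$.*

1. *We have $\mathcal B_b(u',\rho')\ge\mathcal T(u',\rho')+(\rho'-\rho)^2/32$.*
2. *After a cut that excludes $\xi$, the new barrier is at least $\mathcal T+c_0$.*
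3. *If $K_b$ contains the ball of radius $\eta$ around $\xi$, then $\mathcal B_b(\xi)\le(r_b+1)\log(4/\eta)$.*

*Proof.* For (1), the last coordinate has range at most 8. By Hoeffding's lemma, adding $s$ to the last coordinate of $\vartheta$ raises the log-integral by at most $s\rho+8s^2$. Optimize over $s$ in the supremum.

For (2), use the same $\vartheta$ in the new supremum and apply Grünbaum's inequality.

For (3), restrict the integral to the ball and apply Jensen's inequality. ∎

**Lemma C.2.** *Step 1 always terminates. Let $J$ be the total number of cuts, and assume $A_T\ge2$. On every run,*

$$c_0J+\frac{\mu A_T}2\|z^T-x^*\|^2\le O\big((r+1)\log(4A_T)\big)+\sum_{t<T}\mathcal R_t,$$

*where*

$$\mathcal R_t=-a_t\langle g^t-\nabla F(x^*),z^t-x^*\rangle+\frac{a_t^2}{2\mu A_t}\|g^t-\nabla f(x^*)\|^2+24|\mathcal I|a_t^2 .$$

*Proof.* Let $m_t=\min\Phi_t$. Let $l_b^*=(s_b^*,c_b^*)$ be the tangent of $\varphi_b$ at $u_b^*=u_b(x^*)$. Consider the potential

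$$\Omega=A_t(\psi+G)(x^*)+\sum_{j<t}a_j\langle g^j,x^*\rangle-m_t+\sum_{b\in\mathcal I}\Big(Z_{b,t}-\sum_{j<t}a_jl_b^*(u_b(z^j))\Big).$$

Optimality of $x^*$ gives

$$\psi(x)\ge\psi(x^*)-\langle\nabla f(x^*),x-x^*\rangle.\tag{7}$$

Since $\mathcal B_b\ge0$ and $\rho_b\ge-4$, the initial potential is at most $3+4|\mathcal I|$.

*A cut lowers $\Omega$ by at least $c_0$.* By first-order optimality, replacing the barriers by their tangents at the minimizer leaves $m_t$ unchanged. A cut of $K_b$ excludes $(u,\rho_b)$, so it raises $m_t$ by at least $c_0$, by Lemma C.1(2).

A cut of $K_b'$ occurs when $\varphi_b(u)\le\rho_b<\bar l_b(u)$. It excludes the mean $\bar l_b$, so Grünbaum's inequality lowers $Z_{b,t}$ by at least $c_0$.

*Passing from $t$ to $t+1$ raises $\Omega$ by at most $\mathcal R_t$.* Let $(z^t,\rho)$ be the minimizer at the end of step 1. By Lemma C.1(1),

$$\Phi_t(x,\rho')\ge m_t+\frac{\mu A_t}2\|x-z^t\|^2+\frac1{32}\|\rho'-\rho\|^2 .$$

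Add $a_t(\psi(x)+\langle g^t,x\rangle+\sum_b\rho_b')$, apply (7), and minimize. Before any new cut,

$$\begin{aligned}m_{t+1}\ge m_t&+a_t\Big(\psi(x^*)+\langle g^t,x^*\rangle+\langle g^t-\nabla f(x^*),z^t-x^*\rangle+\sum_b\rho_b\Big)\\&-\frac{a_t^2}{2\mu A_t}\|g^t-\nabla f(x^*)\|^2-8|\mathcal I|a_t^2 .\end{aligned}$$

On $K_b'$ we have $|l(u_b(z^t))|\le4\sqrt2$. Hoeffding's lemma and the exit test of step 1 give

$$Z_{b,t+1}\le Z_{b,t}+a_t\rho_b+16a_t^2 .$$

The terms $\rho_b$ cancel in $\Omega$. The claim follows from the identity $\sum_bl_b^*(u_b(z^t))=G(x^*)+\langle\nabla G(x^*),z^t-x^*\rangle$.

*The potential is bounded below.* Put $\eta=1/A_T\le1/2$. At all times, $K_b$ contains the ball of radius $\eta$ around $(u_b^*,\varphi_b(u_b^*)+3\eta)$. Indeed, this ball lies in the initial body and in the epigraph of $\varphi_b$.

Likewise, $K_b'$ contains the ball of radius $\eta$ around $(s_b^*,c_b^*-2\eta)$, whose elements lie below $l_b^*$ on the unit ball.

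Evaluate $\Phi_t$ at $x^*$ with $\rho_b=\varphi_b(u_b^*)+3\eta$, and use strong convexity and Lemma C.1(3). Bound $Z_{b,t}$ from below by Jensen's inequality on the second ball. With $z$ the current minimizer, this gives

$$\Omega\ge\frac{\mu A_t}2\|z-x^*\|^2-5|\mathcal I|-2\sum_{b\in\mathcal I}(r_b+1)\log(4A_T).$$

These three facts prove both termination and the stated bound. ∎

For a sampled block, drop the index $b$, write $D=D_{F_b}$, and define

$$\mathcal E=D(y,x^*)+\Big(\frac12+\frac\theta{2p}\Big)D(w,x^*)+\frac{2\theta^2}\mu\|g-\nabla F_b(y)\|^2 .$$

**Lemma C.3.** *Given the past, and given that this block is chosen,*

$$\mathbb E\Big[\mathcal E^++\frac{\theta^2}{2\mu}\|g^+-g\|^2\Big]\le\Big(1-\frac\theta2\Big)\mathcal E+\theta\langle\nabla F_b(y^+)-\nabla F_b(x^*),z^t-x^*\rangle .$$

*Proof.* Let $\omega=1-\theta-p/2\ge1/4$. Then

$$\theta(z^t-x^*)=\theta(y^+-x^*)+\tfrac p2(y^+-w)+\omega(y^+-y).$$

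By the three-point identity, the last term of the claim is at least

$$D(y^+,x^*)-\tfrac p2D(w,x^*)-\omega D(y,x^*)+\tfrac p2D(w,y^+)+\omega D(y,y^+).$$

Also $\mathbb ED(w^+,x^*)=pD(y,x^*)+(1-p)D(w,x^*)$. After substitution, $D(y,x^*)$ has coefficient $1-\theta/2$, and $D(w,x^*)$ has coefficient

$$\tfrac12+\tfrac\theta{2p}-\tfrac\theta2\le\big(1-\tfrac\theta2\big)\big(\tfrac12+\tfrac\theta{2p}\big).$$

The quantity $\frac p2D(w,y^+)+\omega D(y,y^+)$ remains available for the other terms.

Put $e=g-\nabla F_b(y)$ and $e^+=g^+-\nabla F_b(y^+)$. We have

$$\|g^+-g\|^2\le3\big(\|e^+\|^2+\|e\|^2+2L_bD(y,y^+)\big).$$

The variance of $\delta_{S_b}$ is symmetric in its two arguments, so $\mathbb E\|e^+\|^2\le2\mathcal L_bD(w,y^+)$. The other terms therefore total at most

$$\frac{3\theta^2}{2\mu}\|e\|^2+\frac{7\theta^2\mathcal L_b}\mu D(w,y^+)+\frac{3\theta^2L_b}\mu D(y,y^+).$$

By the choice of $\theta$, these coefficients are at most $(1-\frac\theta2)\frac{2\theta^2}\mu$, $\frac p2$ and $\omega$, respectively. ∎

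### C.2 Proof of Theorem 3.3

Let $\mathbb E_t$ condition on everything up to the end of step 1 at time $t$. Sums over $b$ below run over the sampled blocks. We have $\mathbb E_tg^t=\sum_b\nabla F_b(y_b^+)$, and

$$\frac{a_t^2}{2\mu A_t}\mathbb E_t\|g^t-\nabla f(x^*)\|^2\le\frac{h^2A_t}\mu\Big\|\sum_bg_b-\nabla f(x^*)\Big\|^2+\sum_b\frac{A_tq_b}2\cdot\frac{\theta_b^2}{2\mu}\,\mathbb E_t\big[\|g_b^+-g_b\|^2\mid b\big].$$

Multiply Lemma C.3 by $A_tq_b/2$, and add the case in which $b$ is not chosen. Use $q_b\theta_b=2h$ and $(1-h)A_t\le A_{t-1}$. With $\mathcal W_t=\frac12A_{t-1}\sum_b\mathcal E_b$, this yields

$$\mathbb E_t[\mathcal R_t+\mathcal W_{t+1}]\le\mathcal W_t+\frac{h^2A_t}\mu\Big\|\sum_bg_b-\nabla f(x^*)\Big\|^2+24|\mathcal I|a_t^2 .$$

Here $\mathcal W_0\le1$ and $\mathbb E\|g_b\|^2\le5$. Hence the last two terms sum over $t$ to $O(h\kappa n^2A_T^2)$ in expectation.

Fix $\bar A\ge2$, and let $T$ be the first time with $A_T\ge\bar A$. Choose $h$ so small that this sum is at most 1 and $\sum_bq_b\le1$. Lemma C.2 then gives

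$$c_0\,\mathbb EJ+\frac{\mu\bar A}2\,\mathbb E\|z^T-x^*\|^2=O\big((r+1)\log\bar A\big).$$

Block $b$ is chosen $Tq_b=O(\theta_b^{-1}\log\bar A)$ times in expectation, regardless of $h$. Each choice uses one minibatch and, with probability $p_b$, one pass over the block. Iterations that choose no block and make no cut use no queries.

Take $R^2=2\Delta_0/\mu$ and $\bar A=\mathrm{poly}(2(r+1)\kappa/\epsilon)$. In the original units, one proximal gradient step from $z^T$ has gap at most $\frac\Lambda2\|z^T-x^*\|^2$. Markov's inequality proves the theorem for strongly convex $\psi$.

In general, suppose $\|x-x^*\|\le R$, and let $x'$ minimize $P+\frac\mu2\|\cdot-x\|^2$. Then $\|x'-x\|\le R$ and $\|x'-x^*\|\le R/2$. The case just proved finds $x'$ to within $R/4$, which reduces $R$ to $3R/4$.

Repeat this $O(\log(2\kappa/\epsilon))$ times, dividing the failure probability among the repetitions. The query bounds hold even after a failure, since each repetition solves its own ball-constrained problem. ∎

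## D Lower Bound: Proof of Theorem 5.1

### D.1 Lemmas

Let $W=XX^\top$, where $X$ is an $N\times N$ standard Gaussian matrix. We use three published facts.

- **(W1)** For fixed $\delta\in(0,1]$ and large $N$, $\mathbb P(\lambda_{\min}(W)\le\delta/N)\ge\sqrt\delta/2$. This follows from the limit law in [24].
- **(W2)** For an absolute constant $C_1$, $\mathbb P(\operatorname{tr}W^{-1}\le C_1N)\ge0.9$. This follows from the singular value bounds in [25].
- **(W3)** After $m<N$ adaptive products with $W$, there is a matrix $\tilde W$ of the same kind and of size $N-m$, independent of the queries and answers, with $\lambda_{\min}(W)\le\lambda_{\min}(\tilde W)$ [23].

**Lemma D.1.** *There are absolute constants $\delta,\varrho>0$ and $N_0$ such that the following holds for $N\ge N_0$. Draw $W$ and $v\sim N(0,I)$ independently, and condition on $\|W\|\le9N$ and $\|v\|^2\le9N$. Let $\bar x=(W+\frac\delta NI)^{-1}v$. A method that knows $v$ and makes at most $N/2$ products with $W$ returns $x$ with $\|x-\bar x\|>1$ with probability at least $\varrho$.*

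*Proof.* The conditioning event has probability tending to 1, so it suffices to argue without it. Suppose the failure probability $\varrho'$ is at most $0.3$.

By (W2) and Markov's inequality, $\|\bar x\|\le4C_1N$ with probability at least $0.8$. Thus the event $E_1=\{\|x\|\le4C_1N+1\}$ has probability at least $1/2$.

Let $E_2=\{\lambda_{\min}(W)\le\delta/N\}$. By (W3) and (W1), $\mathbb P(E_1\cap E_2)\ge\sqrt\delta/6$.

Let $u$ be a unit eigenvector for $\lambda_{\min}(W)$. On $E_2$ we have $\|\bar x\|\ge N|\langle u,v\rangle|/(2\delta)$. Success on $E_1\cap E_2$ therefore forces $|\langle u,v\rangle|\le2\delta(4C_1+2)$, an event of probability $O(\delta)$.

Hence $\varrho'\ge\sqrt\delta/6-O(\delta)$, which is a positive constant for small $\delta$. ∎

### D.2 Proof of Theorem 5.1

Put

$$N_i=\min\big\{r_i,\ \lfloor\sqrt{\delta L_i/(9n\mu)}\rfloor\big\},\qquad\psi=\tfrac\mu2\|x\|^2,\qquad x^0=0 .$$

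Give the components disjoint sets of coordinates $x_i$, and draw them independently as follows.

- If $N_i\ge N_0$, let $f_i=\frac{n\mu N_i}\delta\big(\frac12x_i^\top W_ix_i-v_i^\top x_i\big)$, with $(W_i,v_i)$ from Lemma D.1. This function is convex and $L_i$-smooth, has rank at most $r_i$, and gives $x_i^*=\bar x$.
- Otherwise let $f_i=\pm2n\mu x_i$ on one coordinate, with a uniform sign.

We may take $\Delta_0=\mu\cdot\mathrm{poly}(2n\kappa)$. For large $C$, every $\epsilon$-solution then lies within distance 1 of $x^*$.

Let $T_i$ be the number of queries to $f_i$. The other components are independent of $f_i$ and can be simulated. Stopping the method when it exceeds a given budget for $f_i$ yields

- $\mathbb P(T_i>N_i/2)\ge\varrho-c$ in the first case, by Lemma D.1;
- $\mathbb P(T_i\ge1)\ge\frac12-c$ in the second case.

For small $c$, both cases give $\mathbb ET_i\ge c\min\{r_i,1+\sqrt{L_i/(n\mu)}\}$. Summing over $i$ proves the bound on average over the instances, and hence for at least one of them. ∎
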